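# Fast Computation of Approximate Smallest Enclosing Balls of Many Sparse Points

Claude

*Autonomous unpublished manuscript*

***Abstract*— Martinetz and Madany Mamlouk [20] showed that $\min(a/\epsilon,1/\epsilon^2)$ sweeps through $n$ points in $\mathbb R^d$ locate their smallest enclosing ball with precision $\epsilon$, where $a$ depends on the points. A randomized algorithm is given which needs $\tilde{\mathcal O}(\min(Nd^{2/5},\sqrt{Nnd})+d^{\mathcal O(1)})$ operations on real numbers. Here $N$ is $n$ plus the number of nonzero coordinates. No constant depends on the points, and $\epsilon$ enters only through logarithms. For sparse points, with $n$ and $1/\epsilon$ sufficiently large powers of $d$, this improves polynomially on the best bounds known to us, whose leading terms are $N\sqrt d$ and $nd$. For dense points it matches the leading term $nd$.**

## I. Introduction

The smallest enclosing ball (SEB) of a set $S=\{\mathbf x_1,\dots,\mathbf x_n\}\subset\mathbb R^d$ is a basic tool in clustering and classification. We write $\mathbf c$ for its center and $R$ for its radius. An enclosing ball is *$\epsilon$-approximate* if its center is within $\epsilon R$ of $\mathbf c$ and its radius is at most $(1+\epsilon)R$. Badoiu and Clarkson [3] obtain one by repeating

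$$\mathbf c_{t+1}=\mathbf c_t+\frac{1}{1+t}(\mathbf x_{i_t}-\mathbf c_t),\tag{1}$$

where $\mathbf x_{i_t}$ maximizes the distance to $\mathbf c_t$. Each repetition is a sweep through $S$. It costs $\mathcal O(N+d)$, where $N=\sum_iN_i$ and $N_i$ is one plus the number of nonzero coordinates of $\mathbf x_i$.

Martinetz and Madany Mamlouk [20] proved that $\min(a/\epsilon,1/\epsilon^2)$ sweeps suffice. Their constant $a$ is unbounded already in three dimensions [5]. Away steps give linear convergence, at a rate which again depends on $S$ [18].

Several bounds hold uniformly in $S$. We state them for our $\epsilon$, with $\tilde{\mathcal O}$ hiding powers of $\log(nd/\epsilon)$. Smoothing gives $\tilde{\mathcal O}(1/\epsilon)$ sweeps [21], and ball acceleration gives the leading term $N\epsilon^{-2/3}$ [2] (see also [17]). For dense points there are the bounds $\tilde{\mathcal O}(nd+n\sqrt d/\epsilon)$ [1] and $\tilde{\mathcal O}(nd+n(d/\epsilon)^{2/3}+d/\epsilon^2)$ [9]. For small $\epsilon$ the best bounds known to us come from linear programming, to which the SEB reduces by [4]. They are

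$$\tilde{\mathcal O}\big((N+d^2)\sqrt d\big)\ \text{[19]}\qquad\text{and}\qquad\tilde{\mathcal O}\big(nd+d^{2.5}\big)\ \text{[6], [7]}.$$

We show that the leading term can be lowered to $\min(Nd^{2/5},\sqrt{Nnd})$, at the price of a larger additive polynomial in $d$. For a bounded number of nonzero coordinates per point, $nd^{1/2}$ becomes $nd^{2/5}$. For $\sqrt d$ nonzero coordinates, $nd$ becomes $nd^{3/4}$.

The algorithm combines Clarkson's reweighting [12] with the width reduction idea of [11] and with sampling by leverage scores (cf. [13]). It skips points as long as the center has moved little, as in distance filtering [16]. The exponent $2/5$ comes from measuring this movement by an entropy and listing in advance the few coordinates to which each point is sensitive.

## II. A New Bound

**Theorem:** Let $S$ be given by the nonzero coordinates of its $n$ points, and let $0<\epsilon<1$. With probability at least $9/10$, an $\epsilon$-approximate SEB is obtained in time

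$$\tilde{\mathcal O}\Big(N\min\big(d^{2/5},\sqrt{nd/N}\big)+d^{\mathcal O(1)}\Big).$$

All hidden constants are absolute. Time counts operations on real numbers, including roots, logarithms and uniform or Gaussian random draws.

We first reduce the problem to $\tilde{\mathcal O}(\rho)$ sweeps, for a parameter $\rho$, and to the task of detecting strongly violated constraints. Section III then solves this task in two ways, one for each term of the minimum.

### Linear constraints

Put $D=d+1$ and $L=\lceil\ln(10^4nd/\epsilon)\rceil$, and fix $1\le\rho\le\sqrt D$. We write $X\lesssim Y$ for $X\le L^{\mathcal O(1)}Y$.

We may assume that the points do not all coincide. Scale them so that $\max_i\|\mathbf x_i-\mathbf x_1\|=1$; then $1/2\le R\le1$. For $\mathbf u=(\mathbf y,\tau)\in\mathbb R^D$ let

$$s_i(\mathbf u)=\tau+2(\mathbf x_i-\mathbf x_1)^T\mathbf y-\|\mathbf x_i-\mathbf x_1\|^2,\qquad\phi(\mathbf u)=\tau+\|\mathbf y\|^2.$$

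We have $\phi(\mathbf u)-s_i(\mathbf u)=\|\mathbf x_1+\mathbf y-\mathbf x_i\|^2$. Hence the minimum of $\phi$ under the constraints $s_i\ge0$ is $R^2$. It is attained at $\mathbf u^*=(\mathbf c-\mathbf x_1,\,R^2-\|\mathbf c-\mathbf x_1\|^2)$.

The center $\mathbf c$ is a convex combination of points at distance $R$ from it. Therefore $\max_i\|\mathbf c'-\mathbf x_i\|^2\ge R^2+\|\mathbf c'-\mathbf c\|^2$ for every $\mathbf c'$. So it suffices to find a feasible $\mathbf u$ with $\phi(\mathbf u)\le R^2+\epsilon^2/4$.

In the coordinates $(\mathbf y,\tau-2\mathbf x_1^T\mathbf y)$, the function $s_i$ has $\mathcal O(N_i)$ nonzero coefficients. An inner product of $\nabla s_i$ with a precomputed vector thus costs $\mathcal O(N_i)$. We put $p_i=\frac12(N_i/N+1/n)$.

### Tools

Let $\zeta=(DL)^{-C}$ with a sufficiently large constant $C$. We use four standard facts.

**(T1)** For a fixed vector $\mathbf b$, the mean of $(\mathbf g^T\mathbf b)^2$ over $\mathcal O(L/\alpha^2)$ independent standard Gaussian vectors $\mathbf g$ lies in $(1\pm\alpha)\|\mathbf b\|^2$.

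**(T2)** Call a set of indices $i$ *simple* if it is a Boolean combination of at most eight quadratic inequalities in the coefficients of $s_i$. Each inequality is a halfspace in the space of monomials, so there are $n^{\mathcal O(D^2)}$ simple sets. A *sample* consists of $k=\Theta(D^2L/\zeta^2)$ independent draws from a distribution on the indices. By Hoeffding's inequality, it gives the probabilities of all simple sets simultaneously within $\zeta$. Integration over levels extends this to the means of all $[0,1]$-valued functions whose superlevel sets are simple.

**(T3)** Let $Y$ be a sum of independent positive semidefinite $D\times D$ matrices, each $\preceq\alpha\,\mathbb EY$. Then $Y\succeq\frac12\mathbb EY$ except with probability $De^{-1/(8\alpha)}$ [22].

**(T4)** Let a convex set lie between known balls of radii $e^{-\mathcal O(L)}$ and $e^{\mathcal O(L)}$, and let a convex function be bounded by $e^{\mathcal O(L)}$ on it. The ellipsoid method finds a point of the set which minimizes the function within $\zeta$, using $\mathcal O(D^2L)$ separations and subgradients [8].

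With suitable constants, (T1) and (T2) fail with probability $e^{-C'L}$ for any desired constant $C'$. They are used $e^{\mathcal O(L)}$ times, and we assume that they never fail.

### The state

The algorithm runs through $K=\lceil(2/\delta)\ln(16D/\epsilon^2)\rceil$ stages, where $\delta=1/(10L)$. It keeps a point $\mathbf u$ with all $s_i(\mathbf u)>0$, two numbers $\mu$ and $\Gamma$, and a list of affine functions $z_j$ with weights $\omega_j\in\{1,D/k\}$. The functions of weight one are called *anchors*. Their gradients form the rows of a matrix $Z$, and $H=Z^TZ$. We define

$$Q=\Big\{\mathbf v:\ z_j(\mathbf v)\ge0\text{ for all }j,\ \ \sum_j\omega_j(1+z_j(\mathbf v))\le\Gamma\Big\},$$

$$r_i=\frac{s_i}{s_i(\mathbf u)},\qquad\mathbf a_i=\nabla r_i,\qquad\mathbf b_i=ZH^{-1}\mathbf a_i,\qquad\ell_i=\|\mathbf b_i\|^2=\mathbf a_i^TH^{-1}\mathbf a_i.$$

Thus

$$r_i(\mathbf v)-r_i(\mathbf v')=\mathbf b_i^TZ(\mathbf v-\mathbf v').\tag{2}$$

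Movement inside $Q$ is measured by

$$J(\mathbf v,\mathbf v')=\sum_j\omega_j\frac{(z_j(\mathbf v)-z_j(\mathbf v'))^2}{2+z_j(\mathbf v)+z_j(\mathbf v')}\ \ge\ \frac{\|Z(\mathbf v-\mathbf v')\|^2}{2\Gamma},\tag{3}$$

and its effect on constraint $i$ by

$$\gamma_i(\mathbf v,\mathbf v')=\frac{|r_i(\mathbf v)-r_i(\mathbf v')|}{\rho+|r_i(\mathbf v)|+|r_i(\mathbf v')|}\le1.$$

Four invariants are maintained:

- **(I1)** $\mathbf u,\mathbf u^*\in Q$ and $\phi(\mathbf u)\le R^2+\mu$.
- **(I2)** $\sum_i\ell_i^L\le2n$. In particular $\ell_i\le e$.
- **(I3)** $\sum_ip_i\mathbf a_i\mathbf a_i^T\preceq H/D$.
- **(I4)** $\sum_ip_i\gamma_i(\mathbf v,\mathbf v')^2\le7J(\mathbf v,\mathbf v')/(\rho D)+2\zeta$ for all $\mathbf v,\mathbf v'\in Q$.

Initially $\mathbf u=(\mathbf 0,4D)$, $\mu=4D$ and $\Gamma=12D$. The list consists of the anchors $2\pm y_1,\dots,2\pm y_d$, $1+\tau$ and $5D-\tau$. Then $H=2I$ and $\|\mathbf a_i\|^2\le5/(9D^2)$, which gives (I1)–(I3). By (3) we have $\|\mathbf v-\mathbf v'\|^2\le12DJ$, which gives (I4).

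### One stage

**1.** Estimate all $\ell_i$ within a factor $1\pm1/(10L)$ by (T1). Let $q$ be the distribution proportional to the $L$-th powers of the estimates. Draw a sample $B$ from $\pi=(p+q)/2$. By (I2),

$$\pi_i\ge p_i/2,\qquad\pi_i\ge\ell_i^L/(8n).\tag{4}$$

**2.** With $\Lambda=\Gamma\ln(\Gamma k)$ and $\phi_+=\max(\phi-\phi(\mathbf u)+\mu,\,0)$, define the convex potential

$$\Psi=\sum_j\omega_j(1+z_j)\ln(1+z_j)+\Lambda\Big(\frac{8\phi_+}{\mu}-\frac1k\sum_{i\in B}\ln(1+r_i)\Big).$$

A working set $A$ starts as $B$ and only grows. A *step* minimizes $\Psi$ within $\zeta$ over $\{\mathbf v\in Q:r_i(\mathbf v)\ge0\text{ for }i\in A\}$. Its results are denoted by $\mathbf v_0,\mathbf v_1,\dots$, where $\mathbf v_0$ belongs to $A=B$.

**3.** Give every index the weight one and run $T=\lceil3\rho\log_2(3n)\rceil$ rounds.

- A round adds to $A$ a sample drawn according to the weights, and makes a step.
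- After each step a *monitor* either names an $i$ with $r_i(\mathbf v_t)<-\rho$, or confirms that $r_i(\mathbf v_t)\ge-3\rho$ for all $i$.
- A named index is added to $A$, and another step is made.
- After a confirmation, one sweep doubles the weight of every $i$ with $r_i(\mathbf v_t)<0$, and the round ends.

**4.** Let $\bar{\mathbf v}$ be the mean of the last iterates of the $T$ rounds. Put

$$\mathbf u'=(1-\delta)\mathbf u+\delta\bar{\mathbf v},\qquad\mu'=(1-\delta/2)\mu,\qquad r_i'=s_i/s_i(\mathbf u').$$

Append all $r_i'$, $i\in B$, to the list with weight $D/k$. Also append $m_0=10^4DL$ independent uniform picks among them as anchors. Increase $\Gamma$ by $100K(D+m_0)(2+24/\delta)$.

Since $K=\mathcal O(L^2)$, we always have $\Gamma\lesssim D$. There are at most $\Gamma$ anchors.

### The iterates move little

On $Q$ the first term of $\Psi$ lies in $[0,\Lambda]$. Moreover $\|Z(\mathbf v-\mathbf u)\|\le2\Gamma$, so (2) and (I2) give $1+r_i\le4\Gamma$. Hence

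$$-\Lambda\ln(4\Gamma)\le\Psi(\mathbf v_t)\le\Psi(\mathbf u)+\zeta\le10\Lambda.$$

The length $E$ of this range satisfies $E\lesssim D$.

For $t<t'$, the midpoint of $\mathbf v_t$ and $\mathbf v_{t'}$ is admissible in step $t$. Its potential is therefore at least $\Psi(\mathbf v_t)-\zeta$. Apply the elementary inequality

$$x\ln x+y\ln y-(x+y)\ln\frac{x+y}2\ge\frac{(x-y)^2}{2(x+y)}$$

to the first term of $\Psi$, and convexity to the rest. With the *clock* $\kappa_t=2\Psi(\mathbf v_t)+4\zeta t$ we obtain

$$J(\mathbf v_t,\mathbf v_{t'})\le\kappa_{t'}-\kappa_t.\tag{5}$$

If the monitor names $i$, then $r_i$ rises by more than one in the next step. By (2), (3) and (5), the clock then advances by at least $1/(6\Gamma)$. Its total advance up to step $t$ is at most $2E+4\zeta t$. For $\zeta\le1/(48\Gamma)$, the index $t$ thus never exceeds

$$M=24\Gamma E+2T\lesssim D^2.$$

Since $M$ depends on $\zeta$ only through $\ln k$, we can choose $C$ so that $\zeta M\le1/D$. The clock then advances by at most $3E$ in the whole stage.

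### The iterates are central

Let $\mathbf v$ be an iterate, and put

$$\chi_i=\frac{1+r_i(\mathbf u^*)}{1+r_i(\mathbf v)}\in(0,4\Gamma]\qquad(i\in B).$$

We compare $\mathbf v$ with the admissible point $\mathbf v+\theta(\mathbf u^*-\mathbf v)$, where $\theta=1/(4\Gamma)$. We have $\ln(1+x)\ge x/2$ on $[0,1]$ and $\ln(1+x)\ge2x$ on $[-1/2,0]$. Hence $\ln(1+\theta(\chi_i-1))\ge\theta(\chi_i/2-2)$. Convexity of the other terms yields

$$-\zeta\le\theta\Lambda\Big(3+\frac8\mu\big(\phi_+(\mathbf u^*)-\phi_+(\mathbf v)\big)-\frac1{2k}\sum_{i\in B}\chi_i\Big).$$

Here $\zeta\le\theta\Lambda$. By (I1), $\phi_+(\mathbf u^*)=R^2-\phi(\mathbf u)+\mu\in[0,\mu]$. It follows that

$$\phi(\mathbf v)\le R^2+\frac\mu2,\qquad\frac1k\sum_{i\in B}\frac{1+r_i(\mathbf u^*)}{1+r_i(\mathbf v)}\le24.\tag{6}$$

Both left sides are convex in $\mathbf v$, so (6) also holds for $\bar{\mathbf v}$.

### The mean is almost feasible

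The last iterate of a round satisfies all constraints sampled in that round. By (T2), the constraints it violates carry at most a fraction $\zeta$ of the weight. So the total weight stays below $n(1+\zeta)^T\le3n$, and no weight is doubled more than $\log_2(3n)$ times.

Each violation is at most $3\rho$. Therefore $r_i(\bar{\mathbf v})\ge-1$ for all $i$, and

$$\frac{s_i(\mathbf u')}{s_i(\mathbf u)}=1-\delta+\delta r_i(\bar{\mathbf v})\ge\max\big(1-2\delta,\ \delta(1+r_i(\bar{\mathbf v}))\big).\tag{7}$$

In particular, $\mathbf u'$ is strictly feasible.

### The invariants persist

Primes denote the quantities of the next stage.

*(I1).* The bound on $\phi(\mathbf u')$ follows from (6). By convexity $\mathbf u'\in Q$, and at $\mathbf u'$ the new functions add only $2(D+m_0)$ to the sum which defines $Q'$. By (6) and (7), the mean of $r_i'(\mathbf u^*)$ over $B$ is at most $24/\delta$. By Markov's inequality, $\mathbf u^*\in Q'$ except with probability $1/(100K)$.

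*(I3).* Let $\Sigma=\frac1k\sum_{i\in B}\mathbf a_i'\mathbf a_i'^T$. By (I2) and (7), $\mathbf a_i'\mathbf a_i'^T\preceq3H$ for all $i$. Apply (T3) to the sum $Y$ of $100L$ copies of $H$ and the $m_0$ picked matrices $\mathbf a_i'\mathbf a_i'^T$, with $\alpha=3/(100L)$. Except with probability $De^{-4L}$ we obtain $100L\,H'\succeq Y\succeq m_0\Sigma/2$, that is,

$$H'\succeq50D\,\Sigma.\tag{8}$$

If $\boldsymbol\xi^TH'\boldsymbol\xi=1$, then $(\mathbf a_i'^T\boldsymbol\xi)^2\le3$. Hence (4), (T2) and (8) give

$$\sum_ip_i(\mathbf a_i'^T\boldsymbol\xi)^2\le2\Big(\frac1{50D}+3\zeta\Big)\le\frac1D.$$

*(I2).* By (8), the mean of $\ell_i'$ over $B$ is $\operatorname{tr}(H'^{-1}\Sigma)\le1/50$. The set $\{i:\ell_i'>1\}$ is simple, so its probability under $\pi$ is at most $1/40$. By (4), it contributes at most $n/5$ to $\sum_i\ell_i^L$. Also $\ell_i'^L\le(1-2\delta)^{-2L}\ell_i^L\le2\ell_i^L$. Thus $\sum_i\ell_i'^L\le n+2n/5$.

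*(I4).* For $i\in B$ the function $r_i'$ is nonnegative on $Q'$. For $x,y\ge0$ we have $(\rho+x+y)^2\ge\frac\rho2(2+x+y)$. So the mean of $\gamma_i'^2$ over $B$ is at most $2J'/(\rho D)$. The superlevel sets of $\gamma_i'$ are simple, and (T2) and (4) give the claim.

The failures in (I1) and (I3), together with those of (T1) and (T2), have total probability below $1/20$. After $K$ stages $\mu\le\epsilon^2/4$, as required.

### The cost of a stage

By (7), all $s_i(\mathbf u)$ stay above $e^{-\mathcal O(L)}$. The values of the initial anchors at $\mathbf u$ shrink by at most a factor $1-\delta$ per stage. The sum constraint of $Q$ always has slack at least one at $\mathbf u$. Every admissible set therefore contains a ball of radius $e^{-\mathcal O(L)}$ around $\mathbf u$, and it lies in the initial box. So (T4) applies.

The set $A$ and the list have size polynomial in $D$ and $L$, and so has the number of steps. Apart from the monitor, a stage thus costs

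$$\tilde{\mathcal O}(N\rho+D^{\mathcal O(1)}).\tag{9}$$

## III. A New Inspection Schedule

A monitor which sweeps through $S$ after every step would be too slow. By (5), however, the iterates move only when the clock advances. We exploit this in two ways.

Put $h=1+\lceil\log_2M\rceil$. A *dyadic interval* has the form $[j2^l,(j+1)2^l]$. Every interval of steps is a union of at most $2h$ non-overlapping dyadic intervals, and $h$ suffice if it starts at $0$. By (5), the intervals of one fixed length contribute at most $3E$ in total to $J$. Hence

$$\sum_{[t,t']\text{ dyadic}}J(\mathbf v_t,\mathbf v_{t'})\le3hE\lesssim D.\tag{10}$$

### i) Very sparse points

In this part $j$ runs over the anchors only. Let $0<\eta\le1$.

**Large entries.** At the beginning of the stage we compute for each $i$ a list $F_i$ of $\tilde{\mathcal O}(\eta^{-2})$ anchors, which contains every $j$ with $|b_{ij}|>\eta$. We cannot afford to form $\mathbf b_i$. Instead we use the sketch of [10] with bitwise decoding, as in [14].

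Give the anchors independent random signs and hash them into $P=\Theta(L/\eta^2)$ buckets. For each bucket and each binary digit of $j$, form two signed sums of the $b_{ij}$ in that bucket, one for each value of the digit. Decode the digit from the sum with the larger modulus.

Fix $j$ with $|b_{ij}|>\eta$. In each of the $\mathcal O(L)$ sums of its bucket, the other anchors contribute a term with second moment at most $e/P$. By Chebyshev's inequality, all these terms are below $\eta/2$ in modulus with probability at least $1/2$. In that case $j$ is decoded. After $\mathcal O(L)$ repetitions, the decoded indices include all large entries for all $i$, except with probability $1/(100K)$.

Each sum is an inner product of $\mathbf a_i$ with a precomputed vector $H^{-1}Z^T\boldsymbol\xi$. All lists together therefore cost $\tilde{\mathcal O}(N\eta^{-2}+D^{\mathcal O(1)})$.

**The schedule.** Let $w_j$ be the smallest power of two which is at least every value $1+z_j(\mathbf v_t)$ seen so far in the stage. Initially all indices are awake. The monitor inspects awake indices one at a time.

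- If $r_i(\mathbf v_t)<-\rho$, it names $i$. This index joins $A$ and needs no further inspection.
- Otherwise it computes a number $\beta_i$ between $\sum_jw_jb_{ij}^2$ and twice this value. Index $i$ then sleeps until some $w_j$ with $j\in F_i$ changes, or until the clock has advanced by

$$g_i=\min\Big(\frac{\rho^2}{12\beta_i},\ \frac{\rho}{6\eta}\Big).$$

The monitor confirms when no index is awake.

By (T1), an inspection costs $\tilde{\mathcal O}(N_i)$ if we prepare fresh vectors $H^{-1}Z^T\operatorname{diag}(\sqrt{w_j})\,\mathbf g$ after each step. A priority queue and the inverted lists $\{i:j\in F_i\}$ handle the waking.

**Correctness.** Suppose that $i$ fell asleep at $\mathbf v$ and is still asleep at $\mathbf v'$. Then $J=J(\mathbf v,\mathbf v')\le g_i$ by (5). Let $\Delta_j=z_j(\mathbf v')-z_j(\mathbf v)$, and let $w_j$ denote the value at the time of the inspection.

If $|\Delta_j|\le w_j$, the denominator of term $j$ in (3) is at most $3w_j$. By the Cauchy–Schwarz inequality, these anchors contribute at most $\sqrt{3\beta_iJ}$ to $\sum_j|b_{ij}\Delta_j|$.

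If $|\Delta_j|>w_j$, then $\Delta_j>0$ and $w_j$ has changed since the inspection. Hence $j\notin F_i$ and $|b_{ij}|\le\eta$. The denominator is now at most $3\Delta_j$, so these anchors contribute at most $3\eta J$.

With (2) we obtain

$$|r_i(\mathbf v')-r_i(\mathbf v)|\le\sqrt{3\beta_ig_i}+3\eta g_i\le\rho.\tag{11}$$

Every sleeping index thus satisfies $r_i\ge-2\rho$, and every confirmation is correct.

**Cost.** From here on $w_j$ denotes the final value. Each $w_j$ changes $\mathcal O(L)$ times, and the clock advances by at most $3E\lesssim D$. So the number of inspections of $i$ is

$$\lesssim\ \eta^{-2}+\frac{D\eta}{\rho}+\frac{D}{\rho^2}\sum_jw_jb_{ij}^2.\tag{12}$$

By (I3), $\sum_ip_i\mathbf b_i\mathbf b_i^T\preceq ZH^{-1}Z^T/D\preceq I/D$. Therefore

$$\sum_iN_i\sum_jw_jb_{ij}^2\le\frac{2N}{D}\sum_jw_j.$$

We bound the last sum by the Rademacher–Menshov chaining argument. Let $f_j(t)=\sqrt{1+z_j(\mathbf v_t)}$. Then $\sum_j(f_j(t)-f_j(t'))^2\le J(\mathbf v_t,\mathbf v_{t'})$. Splitting $[0,t]$ into dyadic intervals gives

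$$\max_tf_j(t)^2\le2f_j(0)^2+2h\sum_{[t,t']\text{ dyadic}}(f_j(t)-f_j(t'))^2.$$

Summing over $j$ and using (10), we find $\sum_jw_j\le4\Gamma+12h^2E\lesssim D$.

Together with (9) and (12), a stage costs

$$\tilde{\mathcal O}\Big(N\Big(\rho+\frac1{\eta^2}+\frac{D\eta}{\rho}+\frac D{\rho^2}\Big)+D^{\mathcal O(1)}\Big).$$

The choice $\rho=D^{2/5}$, $\eta=D^{-1/5}$ gives the leading term $ND^{2/5}$.

### ii) Moderately sparse points

Here we test whole groups of constraints at once, following the vector maintenance technique of [7]. We keep a recorded value $\hat r_i$ and the scale $\nu_i=\rho+|\hat r_i|$ for each $i$. Initially $\hat r_i=r_i(\mathbf v_0)$. Let $\vartheta=1/(8h)$.

**The schedule.** After step $t\ge1$ we go through all $l\ge0$ with $2^l\mid t$ in increasing order. For each $l$ we find all $i$ for which

$$e_i=\frac{r_i(\mathbf v_t)-r_i(\mathbf v_{t-2^l})}{\nu_i}$$

has modulus at least $\vartheta$, and refresh them by setting $\hat r_i=r_i(\mathbf v_t)$. Afterwards the monitor names an index with $\hat r_i<-2\rho$ if there is one, and confirms otherwise. A priority queue provides the smallest $\hat r_i$.

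**Correctness.** The time since the last refresh of $i$ splits into at most $2h$ dyadic intervals. Each of them has passed its test with the present $\nu_i$. Hence

$$|r_i(\mathbf v_t)-\hat r_i|\le\nu_i/4.\tag{13}$$

So $\hat r_i<-2\rho$ implies $r_i(\mathbf v_t)<-\rho$, and $\hat r_i\ge-2\rho$ implies $r_i(\mathbf v_t)\ge-3\rho$.

**Finding the indices.** Place the indices at the leaves of a balanced binary tree. For $\mathcal O(L)$ Gaussian vectors $\mathbf g\in\mathbb R^n$, each node stores the sum of $g_i\mathbf a_i/\nu_i$ over its leaves, in sparse form. Building the tree costs $\tilde{\mathcal O}(N)$, and a refresh costs $\tilde{\mathcal O}(D)$.

By (T1), a node estimates the Euclidean norm of its part of $(e_i)$ within a factor two, in time $\tilde{\mathcal O}(D)$. We descend from a node if its estimate is at least $\vartheta/2$, and we evaluate $e_i$ exactly at the leaves. This finds precisely the required indices.

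The Gaussian vectors may be reused. Until an estimate fails, the run coincides with a run that uses exact tests, and that run does not depend on them. So the union bound for (T1) applies.

We descend only from nodes whose norm is at least $\vartheta/4$. Each level has at most $16\vartheta^{-2}\sum_i\min(1,e_i^2)$ such nodes. One test, with its refreshes, therefore costs

$$\tilde{\mathcal O}\Big(D+D\sum_i\min(1,e_i^2)\Big).$$

**Cost.** At each test, one of the two compared values of $r_i$ is within $\nu_i/2$ of $\hat r_i$. For $l=0$ this is $r_i(\mathbf v_{t-1})$, by (13). For $l\ge1$ it is $r_i(\mathbf v_t)$, because the test for $l=0$ has already been made. The denominator of $\gamma_i=\gamma_i(\mathbf v_t,\mathbf v_{t-2^l})$ is thus at most $(3+|e_i|)\nu_i$, and so $\min(1,|e_i|)\le4\gamma_i$.

Since $p_i\ge1/(2n)$, (I4) yields

$$\sum_i\min(1,e_i^2)\le32n\Big(\frac{7J(\mathbf v_t,\mathbf v_{t-2^l})}{\rho D}+2\zeta\Big).$$

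There are at most $2M$ tests, and $\zeta M\le1/D$. By (10), the right sides sum to $\tilde{\mathcal O}(n/\rho)$. Together with (9), a stage costs

$$\tilde{\mathcal O}\big(N\rho+nD/\rho+D^{\mathcal O(1)}\big).$$

Since $n\le N\le nD$, we may take $\rho=\sqrt{nD/N}$. This gives the leading term $\sqrt{NnD}$.

We use the cheaper of the two monitors in all $K=\mathcal O(L^2)$ stages, and abort if the time bound is exceeded. A last sweep computes the radius around the final center. The total failure probability is below $1/10$, and the Theorem is proved. ∎

## IV. Discussion

The factor $\min(a/\epsilon,1/\epsilon^2)$ in front of the cost of a sweep has been replaced by $\min(d^{2/5},\sqrt{nd/N})$, up to logarithms and an additive polynomial in $d$. Schedule i) touches all but polynomially many points only through inner products. It needs $\tilde{\mathcal O}(d^{2/5})$ of them per point on average, whether the points are sparse or not.

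The proof is not specific to balls. Take $\phi=\tau$ and $s_i=\tau-\mathbf x_i^T\mathbf y-o_i$, with $\|\mathbf x_i\|_1\le1/4$ and offsets $|o_i|\le1/2$, and replace $R^2$ by the optimal value. The same algorithm then solves the linear program $\min_{\mathbf y\in[-2,2]^d}\max_i(\mathbf x_i^T\mathbf y+o_i)$ to additive precision $\epsilon$ within the same time bound.

The gain is asymptotic. The additive polynomial and the powers of the logarithm are large and have not been optimized, and rounding errors have not been analyzed. The algorithm is far less simple than (1). For dense points it does not improve on [6], [7].

Without the lists $F_i$, that is with $\eta$ constant, schedule i) gives the known exponent $1/2$. If the lists were free, it would give $1/3$, an exponent known for $\ell_\infty$ regression at low precision [15]. Whether the leading term $Nd^{1/3}$ can be reached at high precision remains open.
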